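\documentclass[aps,onecolumn]{revtex4}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\renewcommand{\eqref}[1]{Eq.~(\ref{#1})}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{Universal capacity fluctuations for imaging in chaotic and diffusive scattering media}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
In this work we ask whether the channel capacity $C$ for imaging through a lossless $N$-mode medium has a counterpart of universal conductance fluctuations. We prove that the effective alphabet size $M=\exp C$ does. In transmission $M$ is asymptotically Gaussian with variance $1/(2\pi\beta)$, where $\beta\geq1$ is the symmetry index, both for chaotic cavities (circular ensembles, $N\to\infty$) and for DMPK layers in the metallic regime. Unlike the variance of the conductance, this constant is common to the two geometries. It is also unchanged by a lossless obstacle in series with the layer, provided that the combination stays above the threshold for open channels. In reflection the variance is again $1/(2\pi\beta)$ for cavities, but equals $2/(\pi^2\beta)$ for metallic layers that are sufficiently optically thick. In both of these cases the capacities in reflection and transmission become independent. Finally, for cavities the mean capacity is shown to be $\log N-\frac12\log(\pi\log N)+o(1)$, and time reversal symmetry is found to keep the two capacity distributions $\sqrt{\pi/2}$ standard deviations apart as $N\to\infty$.
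\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Two samples of the same scattering material transmit different amounts of light, and so convey different amounts of information about an incident image. The first of these variations is well understood. The total transmittance, or conductance, $g$ fluctuates by an amount of order unity however many modes take part \cite{Altshuler,LeeStone}. Its variance is $2/(15\beta)$ for a thick diffusive waveguide and $1/(8\beta)$ for a chaotic cavity, where $\beta=1$ with time reversal symmetry and $\beta=2$ without it \cite{Beenakker}. These universal conductance fluctuations forget the size of the sample, although they remember its geometry.

Much less is known about the second variation. Byrnes and Foreman \cite{BF} modelled imaging as an information channel in which each photon either arrives in its own eigenmode or is lost to the unobserved side of the medium. They derived ensemble independent bounds on the mean and variance of its capacity, and noted that their variance bounds, which are of order $(\log N)^2$ for an $N$-mode cavity, lie far above simulated values. They also observed Gaussian histograms, and explained them by extending an argument of Politzer \cite{Politzer}. That argument supplies neither the centre nor the width of the distribution. The difficulty is that the capacity is defined by an optimisation which couples all the transmission eigenvalues. By contrast, the ergodic rates studied for multimode fibres \cite{Dar}, and recently for random bosonic channels \cite{Poplawska,Culf}, are averages of sums over eigenvalues. Quantum erasure channels with state dependent loss have been considered as well \cite{Filippov}, but for a fixed loss operator.

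In this work we therefore ask whether some measure of imaging capacity fluctuates by a universal amount and, if so, how much it remembers about the medium. We find that the exponential of the capacity is such a measure. In transmission it is more universal than the conductance, since cavities and metallic layers give the same variance $1/(2\pi\beta)$. Reflection from a thick layer gives a second constant, $2/(\pi^2\beta)$. In the regimes specified in Section~\ref{sec:ensembles} we thereby also prove the central limit theorems (CLTs) for the capacity proposed in Ref.~\cite{BF}, and replace the bounds given there by asymptotic equalities.

Our proofs build on the theory of linear statistics. For cavities we use the loop equation method of Johansson \cite{Johansson}, in a form close to Ref.~\cite{LLW}; CLTs for fixed test functions in Jacobi ensembles can be found in Ref.~\cite{DP}. For disordered layers, the variance of a fixed linear statistic in the thick limit was derived by Beenakker and Rejaei \cite{BR} and by Chalker and Mac\^edo \cite{CM}, and Ohm's law was proved in Ref.~\cite{BBD}. We use the Burgers equation for the eigenvalue density \cite{BRM} and follow fluctuations along its characteristics, as has been done for Dyson Brownian motion \cite{Bender,HL}. Our test functions vary with the size of the system, and we require uniformity in the initial data, so the necessary estimates are proved here.

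The article is organised as follows. In Section~\ref{sec:alphabet} we reduce the capacity of any lossless medium to a minimisation over one variable. The statistical ensembles are specified in Section~\ref{sec:ensembles}. The fluctuation laws are stated and discussed in Section~\ref{sec:results}, and we conclude in Section~\ref{sec:conclusions}. The probabilistic proofs are given in the appendices.

\section{Effective alphabet size of a scattering medium}\label{sec:alphabet}

We adopt the channel of Ref.~\cite{BF}. A lossless medium has transmission eigenvalues $\tau_1,\ldots,\tau_N\in(0,1)$ and conductance $g=\sum_j\tau_j$. The source sends a photon into one of the $N$ eigenmodes. If mode $j$ is chosen, an observer in transmission registers the symbol $j$ with probability $\tau_j$, and otherwise registers an aggregate symbol $0$ which is common to all modes. For an observer in reflection $\tau_j$ is replaced by $1-\tau_j$. The capacities per photon, in nats, are denoted $C_\cN$ with $\cN=\cT$ or $\cR$. Our main object is
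\begin{align}
M_\cN=\exp C_\cN ,\qquad 1\leq M_\cN\leq N,
\end{align}
which is the alphabet size of a noiseless channel with the same capacity.

Let $\lambda_j=(1-\tau_j)/\tau_j$, and put $\lambda_j^\cT=\lambda_j$ and $\lambda_j^\cR=1/\lambda_j$. For real $u$ we define
\begin{align}
\phi_u(\lambda)=\frac{\lambda^\lambda e^{-u\lambda}}{(1+\lambda)^{1+\lambda}},\qquad
A_\cN(u)=\sum_{j=1}^N\phi_u(\lambda_j^\cN),\qquad
B_\cN(u)=-A_\cN'(u)=\sum_{j=1}^N\lambda_j^\cN\phi_u(\lambda_j^\cN).
\end{align}
The capacity of a finite channel with transition probabilities $p(\cdot|j)$ equals $\min_q\max_jD(p(\cdot|j)\|q)$, where $D$ is the relative entropy and $q$ ranges over output distributions \cite{CK}. Multiplying $q$ by a constant subtracts the logarithm of that constant from $D$. Hence $M_\cT$ is the least total mass of a positive vector $(q_0,\ldots,q_N)$ for which
\begin{align}
\tau_j\log\frac{\tau_j}{q_j}+(1-\tau_j)\log\frac{1-\tau_j}{q_0}\leq0,\qquad j=1,\ldots,N.
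\end{align}
With $q_0=e^u$ these constraints read $q_j\geq\phi_u(\lambda_j)$. The same argument applies in reflection, so that
\begin{align}
M_\cN=\min_u\left[e^u+A_\cN(u)\right].\label{eq:dual}
\end{align}
The stationarity condition $e^u=B_\cN(u)$ is the transcendental equation found in Ref.~\cite{BF}.

The advantage of \eqref{eq:dual} is that an error in $u$ matters only at second order. Fix any $u$ and write $B=B_\cN(u)$. Since $A_\cN$ is convex,
\begin{align}
M_\cN\geq\min_v\left[e^v+A_\cN(u)-B(v-u)\right]=A_\cN(u)+B-B\log(Be^{-u}).
\end{align}
Using $\log x\leq x-1$ we obtain, for every medium and every $u$,
\begin{align}
0\leq e^u+A_\cN(u)-M_\cN\leq e^{-u}\left[B_\cN(u)-e^u\right]^2.\label{eq:sandwich}
\end{align}
For a random medium we choose a deterministic $u$ such that $e^u$ is the mean of $B_\cN(u)$. In the ensembles below this mean is much larger than the variance of $B_\cN(u)$. The non-linear statistic $M_\cN$ then differs from the linear statistic $e^u+A_\cN(u)$ by a vanishing amount.

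\section{Statistical ensembles}\label{sec:ensembles}

Throughout, $\beta\geq1$ is a fixed real number. The mean of $X$ is written $E[X]$ or $\bar X$, its variance is $\sigma_X^2$, and $\delta X=X-\bar X$.

By a \emph{cavity} we mean the ensemble whose transmission eigenvalues have joint density proportional to
\begin{align}
\prod_{i<j}|\tau_i-\tau_j|^\beta\prod_j\tau_j^{\beta/2-1}.\label{eq:jacobi}
\end{align}
For $\beta=1$ and $2$ this is the law induced by the circular orthogonal and unitary ensembles (COE and CUE) \cite{Beenakker}. We take $N\to\infty$ and set $\kappa=N$.

By a \emph{layer} we mean the ensemble of Dorokhov, Mello, Pereyra and Kumar (DMPK) \cite{Dorokhov,MPK}. For thickness $L$ and mean free path $l$ let
\begin{align}
\epsilon=\frac{\beta}{\beta N+2-\beta}\,\frac{L}{l}.
\end{align}
Writing $\lambda_j=\sinh^2x_j$, the DMPK equation states that the $x_j$ are distributed as the solution at time $t=\epsilon$ of
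\begin{align}
dx_j=\frac{dW_j}{\sqrt\beta}+\bigg[\frac{\coth2x_j}{\beta}+\frac12\sum_{i\neq j}\big(\coth(x_j-x_i)+\coth(x_j+x_i)\big)\bigg]dt,\label{eq:sde}
\end{align}
where the $W_j$ are independent Brownian motions. This is a radial Heckman--Opdam process. For $\beta\geq1$ it has a unique strong solution from every point of $0\leq x_1\leq\cdots\leq x_N$, and these inequalities are strict for $t>0$ \cite{Schapira}. A bare layer has $\tau_j(0)=1$. We allow any deterministic values $\tau_j(0)\in(0,1]$, which describe a lossless obstacle, such as a partially reflecting surface, in series with the layer.

An obstacle that is too opaque removes the open channels, i.e. those with $\tau_j$ close to unity \cite{Nazarov,BRM}. To express this we define
\begin{align}
F(\omega)=\omega-\epsilon\sum_{j=1}^N\frac{\sin\omega\cos\omega}{\sin^2\omega+\lambda_j(0)}.\label{eq:F}
\end{align}
The ratio $F(\omega)/\omega$ increases strictly on $(0,\pi/2)$. Thus $F$ has a zero $\theta_*$ in this interval precisely when $\epsilon\sum_j1/\lambda_j(0)>1$, which is the threshold for open channels, and the zero is unique. We consider any sequence of layers for which
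\begin{align}
\epsilon\to0\qquad\text{and}\qquad\liminf\theta_*>0,\label{eq:metal}
\end{align}
and we set $\kappa=\theta_*/\epsilon$. The mode number and the obstacle may vary arbitrarily along the sequence. For results in reflection we additionally require the layer to be optically thick, in the sense that
\begin{align}
\frac{S}{\log\log(1/\epsilon)}\to\infty,\qquad\text{where } S=\epsilon\sum_j\tau_j(0).\label{eq:thick}
\end{align}
For a bare layer $\theta_*\tan\theta_*=S=N\epsilon\sim L/l$. In that case \eqref{eq:metal} says that $L/l$ is bounded away from zero and $L\ll Nl$, which includes the whole metallic regime, whilst \eqref{eq:thick} says that $L/l\gg\log\log(Nl/L)$.

\section{Universal fluctuations of channel capacity}\label{sec:results}

We write $X\Rightarrow\mathrm{Normal}(0,\sigma^2)$ when $X$ converges to this law in distribution and its variance converges to $\sigma^2$. Our first result concerns transmission. For cavities, and for layers satisfying \eqref{eq:metal},
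\begin{align}
\delta M_\cT\Rightarrow\mathrm{Normal}\Big(0,\frac1{2\pi\beta}\Big),\qquad \bar M_\cT\sim\frac{\kappa}{\sqrt{\pi\log\kappa}}.\label{eq:mainT}
\end{align}
The proofs are in Appendices~\ref{app:cavity} and \ref{app:trans} respectively. Geometry, thickness and obstacle enter only through the number $\kappa$ in the mean, and the limiting fluctuations retain no trace of them.

The reason can be seen from \eqref{eq:dual}. The relevant value of $u$ is close to $\log\kappa$, so that $\phi_u$ selects modes with $1-\tau_j$ of order $1/\log\kappa$. This window contains many eigenvalues, which makes the statistics Gaussian. It nevertheless shrinks to the point $\tau=1$, near which eigenvalues repel in the same way in cavities and layers \cite{BR}. The conductance instead samples the entire spectrum, over which the two repulsion laws differ.

Our second result concerns reflection from a cavity, for which
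\begin{align}
\delta M_\cR\Rightarrow\mathrm{Normal}\Big(0,\frac1{2\pi\beta}\Big),\qquad \bar M_\cR-\bar M_\cT\to\frac1\beta-\frac12\label{eq:mainRc}
\end{align}
(Appendix~\ref{app:cavity}). Our third concerns reflection from layers satisfying both \eqref{eq:metal} and \eqref{eq:thick}, for which
\begin{align}
\delta M_\cR\Rightarrow\mathrm{Normal}\Big(0,\frac2{\pi^2\beta}\Big),\qquad \bar M_\cR\sim N\label{eq:mainRl}
\end{align}
(Appendix~\ref{app:refl}). The constant changes because the boundary between useful and useless reflected modes now lies inside the spectrum, far from either edge. In both cases $\delta M_\cT$ and $\delta M_\cR$ converge jointly, and \emph{their limits are independent}. This holds even though the total transmittance and reflectance add to $N$ in every sample.

These laws transfer to the capacity itself. In Appendix~\ref{app:linear} we show that, in each of the cases above,
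\begin{align}
\bar M_\cN\big(C_\cN-\log\bar M_\cN\big)-\delta M_\cN\to0\label{eq:delta}
\end{align}
in mean square. Hence $\delta C_\cN/\sigma_{C_\cN}$ tends to a standard normal variable. For cavities, and for layers satisfying \eqref{eq:metal}, we find
\begin{align}
\bar C_\cT=\log\kappa-\tfrac12\log(\pi\log\kappa)+o(1),\qquad\sigma^2_{C_\cT}\sim\frac{\log\kappa}{2\beta\kappa^2}.\label{eq:CT}
\end{align}
The same formulae hold for $C_\cR$ in a cavity, whereas $\sigma^2_{C_\cR}\sim2/(\pi^2\beta N^2)$ for layers that also satisfy \eqref{eq:thick}. For comparison, the bounds of Ref.~\cite{BF} place the mean capacity of a cavity between $\frac12\log N$ and $\log(N/2)$, up to vanishing terms. According to \eqref{eq:CT} the upper bound has the correct leading order, but overshoots by the divergent amount $\frac12\log(\frac\pi4\log N)$.

It was also observed in Ref.~\cite{BF} that coherent backscattering favours reflection in the COE, most visibly for small $N$. The difference of the mean capacities does tend to zero. It does so, however, at exactly the rate at which the distributions narrow, since \eqref{eq:mainRc} and \eqref{eq:delta} give
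\begin{align}
\frac{\bar C_\cR-\bar C_\cT}{\sigma_{C_\cT}}\to(2-\beta)\sqrt{\frac{\pi}{2\beta}}.
\end{align}
The two COE histograms therefore never merge. By independence, the probability that a COE cavity has the larger capacity in reflection tends to $\frac12[1+\operatorname{erf}\sqrt{\pi/8}]\approx0.81$.

\section{Conclusions}\label{sec:conclusions}

We have shown that the effective alphabet size $\exp C_\cN$ plays the role in imaging that the conductance plays in transport. In transmission its limiting variance is $1/(2\pi\beta)$ for chaotic cavities and for metallic DMPK layers that stay above the threshold for open channels. In reflection the variance is $1/(2\pi\beta)$ for cavities and $2/(\pi^2\beta)$ for optically thick metallic layers, and in these cases the fluctuations on the two sides of the medium are asymptotically independent.

These results are asymptotic. Several of our error bounds decay only logarithmically, so appreciable corrections should be expected at moderate $N$. We have not treated localised layers, layers at or below the threshold for open channels, or reflection at fixed $L/l$. Since \eqref{eq:sandwich} holds for every lossless medium, it provides a starting point for those cases too.

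\appendix

\section{Concentration of linear statistics}\label{app:conc}

For cavities we put $\epsilon=1/N$, so that in all cases $\Lambda=\log(1/\epsilon)=\log\kappa+O(1)$. The letters $c$ and $C$, without subscript, denote positive constants that are uniform along the sequence of media. We write $a\prec b$, or $a=O_\prec(b)$, if $|a|\leq\Lambda^Cb$ for small $\epsilon$, and $\|X\|_n=E[|X|^n]^{1/n}$. From now on $v$ lies in $[\Lambda/3,3\Lambda]$, and all estimates are uniform in $v$.

For a continuously differentiable function $p$ on $(0,\infty)$ let
\begin{align}
[p]=\sup_\lambda\lambda^{1/2}(1+\lambda)|p'(\lambda)|.
\end{align}
This seminorm is invariant under $\lambda\mapsto1/\lambda$. It equals $\sup|\partial_\vartheta p|$ when $\lambda=\tan^2(\vartheta/2)$, and $\frac12\sup\cosh x\,|\partial_xp|$ when $\lambda=\sinh^2x$. We claim that for cavities, and for layers at every time $0<t\leq\epsilon$,
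\begin{align}
\Big\|\delta\sum_jp(\lambda_j)\Big\|_8\leq C[p].\label{eq:conc}
\end{align}
We use the standard fact that a Poincar\'e inequality $\sigma_X^2\leq b\,E|\nabla X|^2$ implies $\|\delta X\|_8\leq C\sqrt b\,\|\nabla X\|_8$. It follows on applying the inequality to $(\delta X)^2$ and $(\delta X)^4$ in turn, together with H\"older's inequality.

For cavities, the angles $\vartheta_j\in(0,\pi)$ have density proportional to
\begin{align}
\prod_{i<j}\Big|\sin\frac{\vartheta_i-\vartheta_j}2\sin\frac{\vartheta_i+\vartheta_j}2\Big|^\beta\prod_j\sin\frac{\vartheta_j}2\cos^{\beta-1}\frac{\vartheta_j}2.\label{eq:angles}
\end{align}
On the convex set of ordered angles, the Hessian of minus the logarithm of this density is at least $\beta(N-1)/2+1/4\geq N/4$. The Brascamp--Lieb inequality \cite{BL} gives the Poincar\'e inequality with $b=4/N$, and \eqref{eq:conc} follows.

For layers, the drift in \eqref{eq:sde} is the gradient of a concave function. Adding an absolutely continuous path $h$ to $W$ therefore moves $x(t)$ by at most $\beta^{-1/2}\int_0^t|\dot h|\leq(t\int_0^t|\dot h|^2)^{1/2}$. The Gaussian Poincar\'e inequality \cite{BGL} then gives $b=t$. Since $|\nabla\sum_jp(\lambda_j)|^2\leq4[p]^2g$, it remains to bound the conductance $g_t$ at time $t$. By It\^o's formula the drift of $\sum_jp(\lambda_j)$ is
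\begin{align}
\sum_{i,j}\frac{\tilde p(\lambda_i)-\tilde p(\lambda_j)}{\lambda_i-\lambda_j}+\Big(\frac2\beta-1\Big)\sum_j\cD p(\lambda_j),\qquad\tilde p=\lambda(1+\lambda)p',\quad\cD p=\tilde p',\label{eq:ito}
\end{align}
where diagonal terms are read as derivatives. For $g$ this drift is $-g^2-(2/\beta-1)\sum_j\tau_j^2\leq g-g^2$, and the quadratic variation grows at rate at most $4g$. For each integer $n\geq2$, Young's and Jensen's inequalities show that $y=E[g_t^n]$ obeys $\dot y\leq-\frac12y^{1+1/n}+C$. Whatever the initial data, it follows that
\begin{align}
\|g_t\|_n\leq C/t,\qquad0<t\leq1,\label{eq:gmom}
\end{align}
with $C$ depending on $n$. This proves \eqref{eq:conc}, and shows that $\bar g\leq C/\epsilon$ in both ensembles.

\section{Linearisation of the channel capacity}\label{app:linear}

Write $\phi_v=e^{-v\lambda-h(\lambda)}$ with $h=(1+\lambda)\log(1+\lambda)-\lambda\log\lambda$. We have $0\leq\lambda h'\leq h\leq C\lambda^{3/4}$. The difference $d_v=\phi_v-e^{-v\lambda}$ thus satisfies $|d_v|+\lambda|d_v'|\leq C\lambda^{3/4}e^{-v\lambda/2}$, and
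\begin{align}
[\phi_v]+[\lambda\phi_v]\prec1,\qquad[d_v]\leq Cv^{-1/4},\qquad|d_v(\lambda)|\leq\frac{Cv^{-3/4}}{1+\lambda}.\label{eq:dv}
\end{align}
We drop the subscript $\cN$ on $A$, $B$ and $M$. Suppose that
\begin{align}
\bar B(\Lambda)\geq\Lambda^{-C}/\epsilon.\label{eq:Blower}
\end{align}
The function $\bar B$ is continuous and decreasing for $u\geq1$, and there $B(u)\leq g$ for either observer. Hence $e^u=\bar B(u)$ has a unique root $u_*\geq1$, and $u_*\leq\Lambda+C$. If $u_*\leq\Lambda$ then $e^{u_*}\geq\bar B(\Lambda)$, so that $u_*=\Lambda+O(\log\Lambda)$. This root minimises $e^u+\bar A(u)$ over $u\geq1$. From \eqref{eq:sandwich}, \eqref{eq:conc} and \eqref{eq:dv} we obtain
\begin{align}
\|M-e^{u_*}-A(u_*)\|_4\leq e^{-u_*}\|\delta B(u_*)\|_8^2\prec\epsilon.\label{eq:lin}
\end{align}
The limit law and limiting variance of $\delta M$ are therefore those of $\delta A(u_*)$. Moreover $\|\delta M\|_4\prec1$.

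Except for reflection from layers, we shall verify \eqref{eq:Blower} by proving
\begin{align}
\bar A(v)\sim\kappa/\sqrt{\pi v}.\label{eq:Amean}
\end{align}
This suffices because convexity gives $\Lambda B(\Lambda)\geq A(\Lambda)-A(2\Lambda)$. Convexity also gives $u_*B(u_*)\leq2A(u_*/2)$, so that $e^{u_*}=o(\bar A(u_*))$. Thus \eqref{eq:Amean} implies $\bar M\sim\kappa/\sqrt{\pi\log\kappa}$ as well.

Finally, treating $M\geq\bar M/2$ and $1\leq M<\bar M/2$ separately gives
\begin{align}
\big|\bar M\log(M/\bar M)-\delta M\big|\leq C(1+\log\bar M)(\delta M)^2/\bar M.
\end{align}
In every case considered we shall have $\bar M\geq1/(\Lambda\epsilon)$. Since $\|\delta M\|_4\prec1$, this proves \eqref{eq:delta}.

\section{Fluctuations for chaotic cavities}\label{app:cavity}

Let $P_k=\sum_j\cos k\vartheta_j$. Integration by parts against \eqref{eq:angles} gives, for smooth $X$ and $k\geq1$,
\begin{align}
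E\Big[\sum_j\sin k\vartheta_j\,\partial_jX\Big]&=-E[XD_k],\label{eq:loop}\\
D_k&=\beta NP_k+\beta\sum_{n=1}^{k-1}P_nP_{k-n}+\Big(1-\frac\beta2\Big)\Big(kP_k+\sum_j\frac{\sin k\vartheta_j}{\sin\vartheta_j}\Big).\nonumber
\end{align}
To check the form of $D_k$, note that the divergence of the vector field is $kP_k$ and that the one-body weight has logarithmic derivative $\frac\beta2\cot\vartheta+(1-\frac\beta2)/\sin\vartheta$. The pair terms contribute $\beta$ times
\begin{align*}
NP_k+\sum_{n=1}^{k-1}P_nP_{k-n}-\frac k2P_k-\frac12\sum_j\sin k\vartheta_j\cot\vartheta_j.
\end{align*}
This follows by summing, over all pairs from the $2N$ points $\pm\vartheta_j$, the identity
\begin{align*}
(\sin k\vartheta-\sin k\vartheta')\cot\frac{\vartheta-\vartheta'}2=\cos k\vartheta+\cos k\vartheta'+2\sum_{n=1}^{k-1}\cos\big(n\vartheta+(k-n)\vartheta'\big).
\end{align*}

Put $K=\lfloor N^{0.48}\rfloor$. We claim that $\|P_k\|_2\leq4k$ for $1\leq k\leq2K$ and large $N$. The Poincar\'e inequality gives $\|\delta P_k\|_2\leq2k$. If the claim holds for smaller indices, then $E[D_k]=0$ gives $|\bar P_k|\leq3k^3/N+k\leq2k$, which completes the induction. By \eqref{eq:conc} we also have $\|P_k\|_4\leq Ck$. Since $\sin k\vartheta/\sin\vartheta=\sum_{n=0}^{k-1}\cos(k-1-2n)\vartheta$, it follows that for $k\leq K$
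\begin{align}
\|D_k-\beta N(P_k-m_k)\|_2\leq Ck^3,\label{eq:Dk}
\end{align}
where $m_k=\frac12-\frac1\beta$ for odd $k$ and $m_k=0$ for even $k$.

Consider $Z=\sum_{k=1}^Kb_k(P_k-m_k)$ with real $b_k\prec k^{-11/4}$. We take $X=\chi(Z)$ in \eqref{eq:loop}, multiply by $b_k/(\beta N)$ and sum over $k$. Using $2\sum_j\sin k\vartheta_j\sin n\vartheta_j=P_{|k-n|}-P_{k+n}$, with $P_0=N$, and \eqref{eq:Dk}, we find
\begin{align}
E[Z\chi(Z)]-\sigma^2E[\chi'(Z)]\prec\frac{K^{5/4}}N\big(\|\chi(Z)\|_2+\sup|\chi'|\big),\qquad\sigma^2=\frac1{2\beta}\sum_{k=1}^Kkb_k^2.\label{eq:stein}
\end{align}
The choice $\chi=1$ gives $\bar Z\to0$. If $\sigma^2$ converges, the choice $\chi(z)=z$ gives $E[Z^2]-\sigma^2\to0$. The choice $\chi(z)=e^{i\xi z}$ shows that the characteristic function $\varphi$ of $Z$ obeys $\varphi'(\xi)=-\sigma^2\xi\varphi(\xi)+o(1)$ locally uniformly. Hence $Z\Rightarrow\mathrm{Normal}(0,\lim\sigma^2)$.

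We apply this to $f(\vartheta)=\phi_v(\tan^2(\vartheta/2))=\sum_{k\geq0}f_k\cos k\vartheta$. This function is smooth on the circle except for a singularity of type $\vartheta^2\log|\vartheta|$ at the origin. In particular $f''\prec\vartheta^{-1/4}$ and $f'''\prec\vartheta^{-5/4}$ on $(0,\pi]$. Integrating by parts twice, and once more on $\vartheta>1/k$, gives $f_k\prec k^{-11/4}$.

We next show that the tail $f_>=\sum_{k>K}f_k\cos k\vartheta$ is negligible. Its linear statistic has vanishing variance by \eqref{eq:conc}, because $f_>'\prec K^{-3/4}$. For its mean, we test the eigenvalues against translates of the Fej\'er kernel of degree $K$. Since $\sum_{k=1}^K|\bar P_k|\leq N$, an interval of length $1/K$ contains at most $CN/K$ angles on average. Bounding $|f_>|$ by its supremum on each such interval gives
\begin{align}
E\sum_j|f_>(\vartheta_j)|\leq CN\int_0^\pi\Big(|f_>|+\frac{|f_>'|}K\Big)d\vartheta\prec NK^{-9/4},
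\end{align}
by Parseval's identity. The right-hand side is a negative power of $N$.

In reflection $f(\vartheta)$ is replaced by $f(\pi-\vartheta)$, so $f_k$ is replaced by $(-1)^kf_k$. Since $\sum_{k\text{ odd}}f_k=[f(0)-f(\pi)]/2=1/2$, we conclude that
\begin{align}
\bar A_{\cT}(v)=Nf_0+\frac14-\frac1{2\beta}+o(1),\qquad\bar A_{\cR}(v)=Nf_0-\frac14+\frac1{2\beta}+o(1).
\end{align}
Dominated convergence gives $f_0\sim(\pi v)^{-1/2}$, so \eqref{eq:Amean} holds for both observers. By Appendix~\ref{app:linear}, $\bar M_\cN=\min_v[e^v+\bar A_\cN(v)]+o(1)$, and thus $\bar M_\cR-\bar M_\cT\to1/\beta-1/2$.

It remains to evaluate $\sigma^2$. By \eqref{eq:dv} and Taylor expansion of the tangent, $f$ differs from the $2\pi$-periodisation of $e^{-v\vartheta^2/4}$ by a function whose derivative tends to zero uniformly. Therefore
\begin{align}
\sum_{k\geq1}k^2\Big(f_k-\frac2{\sqrt{\pi v}}e^{-k^2/v}\Big)^2\to0,\qquad\text{so that}\qquad\sum_{k=1}^Kkf_k^2\to\frac4\pi\int_0^\infty ze^{-2z^2}dz=\frac1\pi.
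\end{align}
If $\tilde f_k$ are the coefficients for a second value of $v$, then $\sum_{k=1}^K(-1)^kkf_k\tilde f_k\to0$. Indeed, for the Gaussian coefficients this is an alternating sum of a unimodal sequence with maximum $O(\Lambda^{-1/2})$. We now take the two values of $v$ to be the roots $u_*$ for $\cT$ and $\cR$, and put $b_k=a_1f_k+a_2(-1)^k\tilde f_k$ with $a_1,a_2$ real. Then $\sigma^2\to(a_1^2+a_2^2)/(2\pi\beta)$. Together with \eqref{eq:lin} this proves \eqref{eq:mainT}, \eqref{eq:mainRc} and independence for cavities.

\section{Gaussian approximation for disordered layers}\label{app:dmpk}

For $\theta=a+iy$ in the strip $0<a<\pi/2$ we define
\begin{align}
\gamma_\theta(\lambda)=\frac{\sin\theta\cos\theta}{\sin^2\theta+\lambda}=\frac{\cot(\theta+ix)+\cot(\theta-ix)}2,\qquad G_t(\theta)=\sum_j\gamma_\theta(\lambda_j(t)).
\end{align}
A prime on $G$ denotes $\partial_\theta$. Expanding \eqref{eq:ito} in partial fractions gives
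\begin{align}
dG=\Big[GG'+\Big(\frac2\beta-1\Big)\sum_j\cD\gamma_\theta(\lambda_j)\Big]dt+\frac1{\sqrt\beta}\sum_j\partial_x\gamma_\theta(\lambda_j)\,dW_j.\label{eq:burgers}
\end{align}
We call $\theta$ \emph{admissible} if $1/a\prec1$ and $e^{|y|}\prec1$. From $|\sin(a+iy)|\geq\sin a\cosh y$ we obtain, for all $\theta$ in the strip,
\begin{align}
|\sin^2\theta+\lambda|\geq(1+\lambda)\sin^2a,\qquad[\gamma_\theta]\leq Ca^{-2}e^{|y|}.\label{eq:basic}
\end{align}
For admissible $\theta$ and fixed $n$ it follows that $\partial_\lambda^n\gamma_\theta\prec|\cos\theta|(1+\lambda)^{-1-n}$. Likewise $[\partial_\theta\gamma_\theta]+[\cD\gamma_\theta]\prec1$ and $\cD\gamma_\theta\prec|\cos\theta|/(1+\lambda)$. Furthermore
\begin{align}
\re\frac{\sin\theta}{\sin^2\theta+\lambda}\geq\frac{\re\sin\theta}{|\sin\theta|^2+\lambda},
\end{align}
which shows that $|\cos\theta|\,\bar g_t\prec|\bar G_t(\theta)|$. Averaging \eqref{eq:burgers}, and bounding $E[\delta G\,\delta G']$ by \eqref{eq:conc}, we therefore have for admissible $\theta$
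\begin{align}
\partial_t\bar G=\bar G\bar G'+O_\prec(1+|\bar G|).\label{eq:meanburgers}
\end{align}

We next introduce deterministic characteristics by solving
\begin{align}
\dot\theta_t=-\bar G_t(\theta_t),\qquad\theta_\epsilon=\theta,
\end{align}
backwards in time. The real part of $\bar G_t$ is positive in the strip and vanishes on $a=\pi/2$. Thus $\re\theta_t$ increases as $t$ decreases, but never reaches that invariant line. The real axis is also invariant. The identity $1/\gamma_\theta=\tan\theta+2\lambda/\sin2\theta$ shows that $\im\gamma_\theta\leq\re\gamma_\theta/(2a)$ for $y\geq0$. Hence $|\im\theta_t|\leq|y|+\frac12\log(\pi/2a)$. The flow consequently exists down to $t=0$, is analytic in $\theta$, and keeps admissible points admissible. Cauchy's estimate gives $J_t=\partial\theta_t/\partial\theta\prec1$ for admissible $\theta$ with $a\leq\pi/3$, and we restrict to such $\theta$ from here on.

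Write $\omega(\theta)=\theta_0$. By \eqref{eq:gmom} and \eqref{eq:basic} we have $\bar G_\epsilon(\theta)\prec1/\epsilon$. Gronwall's inequality applied to \eqref{eq:meanburgers} then gives $\bar G_t(\theta_t)=\bar G_\epsilon(\theta)+O_\prec(1)$ for $0\leq t\leq\epsilon$. Integrating over $t$, and noting that $F(\omega)=\omega-\epsilon G_0(\omega)$, we find
\begin{align}
\epsilon\bar G_\epsilon(\theta)=\omega(\theta)-\theta+O_\prec(\epsilon),\qquad F(\omega(\theta))=\theta+O_\prec(\epsilon).\label{eq:omega}
\end{align}
The errors are analytic, so their derivatives obey the same bounds.

Subtracting its mean from \eqref{eq:burgers} leaves the drift $(\bar G\,\delta G)'+R$, where
\begin{align*}
R=\delta(\delta G\,\delta G')+\Big(\frac2\beta-1\Big)\delta\sum_j\cD\gamma_\theta(\lambda_j),\qquad\|R\|_2\prec1,
\end{align*}
by \eqref{eq:conc}. Since $\dot J_t=-\bar G_t'(\theta_t)J_t$, the drift of $J_t\,\delta G_t(\theta_t)$ is just $J_tR$. As $\delta G_0=0$ and $J_\epsilon=1$, we obtain
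\begin{align}
\|\delta G_\epsilon(\theta)-U(\theta)\|_2\prec\epsilon,\qquad U(\theta)=\frac1{\sqrt\beta}\sum_j\int_0^\epsilon J_t\,\partial_x\gamma_{\theta_t}(\lambda_j(t))\,dW_j.\label{eq:mart}
\end{align}
The covariance of $U$ can be found exactly. Apply $\frac12\partial_\theta\partial_{\tilde\theta}$ to the identity
\begin{align}
(\gamma_\theta-\gamma_{\tilde\theta})\cot(\theta-\tilde\theta)+(\gamma_\theta+\gamma_{\tilde\theta})\cot(\theta+\tilde\theta)=\frac{2\lambda(1+\lambda)}{(\sin^2\theta+\lambda)(\sin^2\tilde\theta+\lambda)}-2.
\end{align}
The right-hand side becomes $\partial_x\gamma_\theta\,\partial_x\gamma_{\tilde\theta}$. Before differentiation, the left-hand side summed over $j$, averaged and evaluated on two characteristics equals $-\frac d{dt}\log[\sin(\theta_t-\tilde\theta_t)\sin(\theta_t+\tilde\theta_t)]$. The It\^o isometry and the chain rule therefore give
\begin{align}
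E[U(\theta)U(\tilde\theta)]=\frac{\cK(\theta,\tilde\theta)}{2\beta},\qquad\cK=\partial_\theta\partial_{\tilde\theta}\log\frac{\sin^2\omega(\theta)-\sin^2\omega(\tilde\theta)}{\sin^2\theta-\sin^2\tilde\theta}.
\end{align}
It is convenient to split this kernel as
\begin{align}
\cK=\frac1{\sin^2(\theta+\tilde\theta)}-\psi(\theta-\tilde\theta)+\cS_{\sin^2\omega}(\theta,\tilde\theta),\label{eq:split}
\end{align}
where
\begin{align*}
\psi(z)=\frac1{\sin^2z}-\frac1{z^2},\qquad\cS_V(\theta,\tilde\theta)=\partial_\theta\partial_{\tilde\theta}\log\frac{V(\theta)-V(\tilde\theta)}{\theta-\tilde\theta}.
\end{align*}
We shall use two properties of $\cS$. The first is the chain rule $\cS_{V\circ w}(\theta,\tilde\theta)=\cS_V(w(\theta),w(\tilde\theta))w'(\theta)w'(\tilde\theta)+\cS_w(\theta,\tilde\theta)$. The second is that if $V$ is univalent on a disc of radius $r$, then $|\cS_V|\leq C/r^2$ on the concentric disc of radius $3r/4$. This holds because $\cS_V$ is unchanged by affine maps of $V$ and the normalised univalent functions form a compact family \cite{Duren}.

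Finally we pass to linear statistics. Let $f$ be even and entire, real on the real axis, and exponentially decaying in $|\im x|\leq a$. Since $\gamma_\theta$ is odd in $\theta$, the residue theorem between the lines $\re\theta=\pm a$ gives
\begin{align}
\sum_jf(x_j)=\frac1\pi\int_{-\infty}^\infty f(i\theta)G_\epsilon(\theta)\,dy,\qquad\theta=a+iy.\label{eq:contour}
\end{align}
By \eqref{eq:conc} and \eqref{eq:basic}, cutting this integral at $|y|=Y$ changes its centred value by at most
\begin{align}
Ca^{-2}\int_{|y|>Y}|f(i\theta)|e^{|y|}dy\label{eq:tail}
\end{align}
in the norm $\|\cdot\|_2$. Suppose that the remaining segment is admissible and that $f(i\theta)$ is bounded on it. By \eqref{eq:mart} the centred, truncated integral is within $O_\prec(\epsilon)$ of a martingale $\beta^{-1/2}\sum_j\int_0^\epsilon\partial_xp_t(\lambda_j)\,dW_j$. Here $p_t$ is real and deterministic, with $p_t'\prec(1+\lambda)^{-2}$ and $p_t''\prec(1+\lambda)^{-3}$. Hence $[(\partial_xp_t)^2]\prec1$, and by \eqref{eq:conc} the quadratic variation is within $O_\prec(\epsilon)$ of its mean in $\|\cdot\|_2$. The same holds for linear combinations of such martingales. Continuous martingales whose total quadratic variation converges in probability to a constant are asymptotically Gaussian. Two statistics of this type therefore converge jointly to a Gaussian law, together with their second moments, provided that the errors in \eqref{eq:tail} vanish and the covariances
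\begin{align}
\frac1{2\pi^2\beta}\iint f(i\theta)\tilde f(i\tilde\theta)\,\cK(\theta,\tilde\theta)\,dy\,d\tilde y,\label{eq:cov}
\end{align}
taken over the truncated segments, converge.

\section{Transmission through a disordered layer}\label{app:trans}

We assume \eqref{eq:metal}, and begin by locating $\omega(\theta)$ for small $\theta$. Let
\begin{align}
\alpha=\frac{2\theta_*}{\sin2\theta_*}=\epsilon\sum_j\frac1{\sin^2\theta_*+\lambda_j(0)}\geq\max(1,S).
\end{align}
The first bound in \eqref{eq:basic} is valid for $0<a<\pi$, and gives $|F|\leq C\alpha$ on the disc $|\omega-\theta_*|\leq\theta_*/2$. Differentiating \eqref{eq:F} and dropping a positive term gives
\begin{align}
\frac{F'(\theta_*)}\alpha\geq\frac{\sin2\theta_*}{2\theta_*}-\cos2\theta_*\geq c,
\end{align}
because $\sin z/z>\cos z$ on $(0,\pi]$ and $\theta_*$ is bounded away from zero. By Cauchy's estimate and the inverse function theorem, $F$ has an inverse on a disc $|\theta|<r$ of fixed radius, with $|F^{-1}(\theta)-\theta_*|\leq C|\theta|/\alpha$. The distance from $\theta_*$ to either side of the strip is at least $\theta_*/\alpha$. After decreasing $r$, which we also take below $1$, the image of the disc thus lies in the strip. Since $\sin^2$ is injective there, $\sin^2\circ F^{-1}$ is univalent on the disc.

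On $(0,\pi/2)$ the function $F$ takes each positive value at most once. For real $\theta\in(1/\Lambda,r/2)$, \eqref{eq:omega} therefore forces $\omega=F^{-1}\circ w$, where $w=F\circ\omega=\theta+O_\prec(\epsilon)$. By the identity theorem this persists on the convex domain $\{|\theta|<r/2,\ a>1/\Lambda\}$. On that domain $\cS_w\prec\epsilon$, so \eqref{eq:omega}, \eqref{eq:split} and the two properties of $\cS$ yield
\begin{align}
\epsilon\bar G_\epsilon(\theta)=\theta_*+O(|\theta|),\qquad\cK(\theta,\tilde\theta)=\frac1{\sin^2(\theta+\tilde\theta)}+O(1).\label{eq:edge}
\end{align}
The thickness and the obstacle enter the kernel only through its bounded part.

We now take $f_\cT(x)=\exp(-v\sinh^2x)$, with $a=v^{-1/2}$ and $Y=r/4$. On this line $|f_\cT(i\theta)|\leq Ce^{-vy^2/2}$, so the error in \eqref{eq:tail} vanishes. We substitute $\theta=\xi/\sqrt v$ with $\xi=1+i\eta$, and use
\begin{align}
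\int_{-\infty}^\infty e^{\xi^2-q\xi}\,d\eta=\sqrt\pi\,e^{-q^2/4}.
\end{align}
Averaging \eqref{eq:contour} and applying \eqref{eq:edge} gives $E\sum_jf_\cT(x_j)\sim\kappa/\sqrt{\pi v}$. The range $|y|>Y$ is negligible here because $|\bar G_\epsilon|\leq Cve^{2|y|}/\epsilon$. By \eqref{eq:dv}, replacing $e^{-v\lambda}$ by $\phi_v$ changes the mean by $O(v^{-3/4}/\epsilon)$, which proves \eqref{eq:Amean}. The same replacement changes the centred statistic by $O(v^{-1/4})$ in $\|\cdot\|_2$.

The bounded part of $\cK$ contributes $O(1/v)$ to \eqref{eq:cov}. By dominated convergence and the formula $(\xi+\tilde\xi)^{-2}=\int_0^\infty qe^{-q(\xi+\tilde\xi)}dq$, the variance tends to
\begin{align}
\frac1{2\pi^2\beta}\iint\frac{e^{\xi^2+\tilde\xi^2}}{(\xi+\tilde\xi)^2}\,d\eta\,d\tilde\eta=\frac1{2\pi^2\beta}\int_0^\infty\pi qe^{-q^2/2}dq=\frac1{2\pi\beta}.
\end{align}
Taking $v=u_*$ and using Appendix~\ref{app:linear} proves \eqref{eq:mainT} for layers.

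\section{Reflection from a thick disordered layer}\label{app:refl}

We now assume \eqref{eq:thick} as well. Put $Y=2\log\Lambda$, so that $Y/S\to0$, and write $z=\pi/2-\theta$. From \eqref{eq:F},
\begin{align}
\frac\pi2-F\Big(\frac\pi2-\zeta\Big)=\zeta+\epsilon\sum_j\frac{\tau_j(0)\sin\zeta\cos\zeta}{1-\tau_j(0)\sin^2\zeta}=(1+S)Q(\zeta).
\end{align}
The function $Q$ so defined is odd, has $Q'(0)=1$, and is bounded by an absolute constant on $|\zeta|\leq1/2$. It thus has an odd inverse on a fixed disc, and $\cos^2Q^{-1}(\zeta)=V(\zeta^2)$ with $V$ univalent on a fixed disc. We identify the branch of $F^{-1}$ on the real axis exactly as in Appendix~\ref{app:trans}. On the rectangle $\{1/\Lambda<a<\pi/3,\ |y|<Y+1\}$ this gives
\begin{align}
\omega(\theta)=\frac\pi2-Q^{-1}\Big(\frac{z+O_\prec(\epsilon)}{1+S}\Big).
\end{align}
The map $\theta\mapsto z^2$ has $\cS=-1/(z+\tilde z)^2$. Hence \eqref{eq:omega}, \eqref{eq:split} and the properties of $\cS$ give, uniformly on the rectangle,
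\begin{align}
\epsilon\bar G_\epsilon(\theta)=z+o(1),\qquad\cK=\psi(z+\tilde z)-\psi(z-\tilde z)+O(Y^2/S^4)+O_\prec(\epsilon).\label{eq:bulk}
\end{align}

We first verify \eqref{eq:Blower}. Take $a=\pi/8$ and $y\geq0$. Then $\re\gamma_\theta$ lies between constant multiples of $e^{-2|x-y|}$, so that \eqref{eq:bulk} implies
\begin{align}
c\leq\epsilon\,E\sum_je^{-2|x_j-y|}\leq C,\qquad0\leq y\leq Y.\label{eq:density}
\end{align}
Set $y=Y$ and $\mu=1/\sinh^2x$. If $x_j\leq\frac12\log\Lambda$, the $j$th term is at most $\Lambda^{-2}\tau_j$, and these terms together contribute $o(1)$. Otherwise $\mu_j\leq C/\Lambda$, and the term is at most $\Lambda^4\mu_j\leq C\Lambda^4\mu_j\phi_\Lambda(\mu_j)$. Hence $\bar B_\cR(\Lambda)\geq c\Lambda^{-4}/\epsilon$, as required.

Integrating \eqref{eq:density} over $y$ shows that the mean number of $x_j\leq Y$ is $O(Y/\epsilon)$. This is $o(N)$ because $N\geq S/\epsilon$. For $x_j>Y$ we have $\phi_v(\mu_j)=1-o(1)$ uniformly. Thus $\bar A_\cR(v)\sim N$, and \eqref{eq:lin} together with $M_\cR\leq N$ gives $\bar M_\cR\sim N$.

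For the fluctuations we use the even entire function
\begin{align}
f_\cR(x)=1-\exp(-4ve^{-2x})-\exp(-4ve^{2x}).
\end{align}
Let $\nu=4e^{-2x}\leq\mu$. For $x\geq1$ both $\mu$ and $\mu\coth x$ equal $\nu+O(\nu^2)$, so that
\begin{align}
\cosh x\,\big|\partial_x(e^{-v\mu}-e^{-v\nu})\big|\leq C\nu^{-1/2}(v\nu^2+v^2\nu^3)e^{-v\nu}\leq Cv^{-1/2}.
\end{align}
For $x\leq1$ the left-hand side is exponentially small in $v$, as is the seminorm of $\exp(-4ve^{2x})$. By \eqref{eq:dv} and the invariance of the seminorm under $\lambda\mapsto1/\lambda$, we conclude that $[\phi_v(\mu)+f_\cR]\to0$. It therefore suffices, by \eqref{eq:conc}, to study $-\sum_jf_\cR(x_j)$ in place of $A_\cR(v)$.

On the line $a=\pi/8$ we have $|f_\cR(i\theta)|\leq C\min(1,ve^{-2|y|})$. The error in \eqref{eq:tail} is thus $O(1/\Lambda)$, and the error terms of \eqref{eq:bulk} contribute $O(Y^4/S^4)+O_\prec(\epsilon)$ to \eqref{eq:cov}. Since $\psi$ is bounded on $|\re z|\leq7\pi/8$, the remaining integral can be extended to all $y$ and $\tilde y$ with vanishing error. From $\psi(z)=\sum_{n\neq0}(z+n\pi)^{-2}$ we obtain
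\begin{align}
\psi(z+\tilde z)-\psi(z-\tilde z)=4\int_0^\infty\frac{q\sinh qz\sinh q\tilde z}{e^{\pi q}-1}\,dq.
\end{align}
A shift of contour gives $\int f_\cR(i\theta)\sinh qz\,dy=\hat f(q)\sinh(\pi q/2)$, where $\hat f(q)=\int f_\cR(x)e^{iqx}dx$. The variance is therefore
\begin{align}
\frac1{2\pi^2\beta}\int_0^\infty q(1-e^{-\pi q})\hat f(q)^2\,dq+o(1),\label{eq:BR}
\end{align}
which has the form found for fixed test functions in Refs.~\cite{BR,CM}. One integration by parts gives
\begin{align}
\hat f(q)=\frac2q\im\Big[(4v)^{iq/2}\,\Gamma\Big(1-\frac{iq}2\Big)\Big],\qquad\text{where}\quad\Big|\Gamma\Big(1-\frac{iq}2\Big)\Big|^2=\frac{\pi q/2}{\sinh(\pi q/2)}.
\end{align}
By the Riemann--Lebesgue lemma the oscillating part of $\hat f^2$ drops out as $v\to\infty$. Consequently \eqref{eq:BR} tends to
\begin{align}
\frac1{2\pi^2\beta}\int_0^\infty2\pi e^{-\pi q/2}\,dq=\frac2{\pi^2\beta}.
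\end{align}
With \eqref{eq:lin} this proves \eqref{eq:mainRl}.

Finally, by \eqref{eq:bulk} the kernel $\cK$ is bounded when one argument lies on the segment used for $f_\cT$ and the other on the segment used for $f_\cR$. The integrals of $|f_\cT|$ and $|f_\cR|$ along these segments are $O(\Lambda^{-1/2})$ and $O(\log\Lambda)$ respectively. The mixed covariance in \eqref{eq:cov} thus tends to zero, and the two Gaussian limits are independent.

\end{document}
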